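# A converse to the strong convergence theorem for the split equality fixed-point problem of demicontractive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang and Kim proved that a damped simultaneous iteration solves the split equality fixed-point problem in real Hilbert spaces when both mappings are demicontractive and satisfy the demiclosedness principle. We prove a converse that holds for each mapping individually. Let $U$ be demicontractive with $I-U$ not demiclosed at zero, and fix any admissible parameter sequences. Then $U$ is part of a uniquely solvable problem for which the iterates started at the origin have no weak cluster point in the solution set. The second mapping depends on $U$ and the parameters, acts on an infinite-dimensional space, and is Lipschitz, firmly quasi-nonexpansive and demiclosed. Demicontractivity is also necessary if all admissible parameters are to work. For one Lipschitz mapping on $\ell_2$, the undamped iteration converges weakly with every admissible second mapping, while the damped iteration can fail.

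*Keywords:* Split equality fixed-point problem, demicontractive mapping, demiclosedness principle, converse theorem.
*2020 MSC:* 47H09, 47H10, 47J25.

## 1. Introduction

The split feasibility problem of Censor and Elfving [3] asks for a point of a closed convex set whose image under a linear operator lies in a second such set. Censor and Segal [4] replaced the two sets by fixed point sets $F(U)$ and $F(T)$. Moudafi [10] then gave the second set a variable of its own, which leads to the split equality fixed-point problem (SEFP):

$$\text{find } x\in F(U),\ y\in F(T)\ \text{ with }\ Ax=By. \tag{1.1}$$

Here $H_1,H_2,H_3$ are real Hilbert spaces, $U$ and $T$ are self-mappings of $H_1$ and $H_2$, and $A:H_1\to H_3$, $B:H_2\to H_3$ are bounded and linear. We write $\Omega$ for the solution set, and call $U$ *demiclosed* when $I-U$ is demiclosed at zero.

Moudafi and Al-Shemas [11] solved (1.1) for firmly quasi-nonexpansive mappings by updating both variables simultaneously. Zhao and He [17] added relaxation steps to cover quasi-nonexpansive mappings. Both methods converge weakly.

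For the problem of Censor and Segal, Shehu and Ogbuisi [13] obtained strong convergence by inserting a damping factor:

$$w_k=(1-t_k)x_k,\quad u_k=w_k+\gamma A^*(T-I)Aw_k,\quad x_{k+1}=\alpha_ku_k+(1-\alpha_k)Uu_k. \tag{1.2}$$

In 2017, Wang and Kim [15] combined the two ideas:

$$
\begin{cases}
r_k=Ax_k-By_k,\\
w_k=(1-t_k)(x_k-\gamma_kA^*r_k),\qquad x_{k+1}=\alpha_kw_k+(1-\alpha_k)Uw_k,\\
v_k=(1-t_k)(y_k+\gamma_kB^*r_k),\qquad\ y_{k+1}=\beta_kv_k+(1-\beta_k)Tv_k.
\end{cases}\tag{1.3}
$$

The case $t_k\equiv0$ is the method of Zhao and He. We call a sequence $\{(x_k,y_k)\}$ satisfying (1.3) an *orbit*. Given $\mu,\nu\in[0,1)$, the admissible parameters are described by

- (C1) $t_k\in(0,1)$, $t_k\to0$ and $\sum t_k=\infty$;
- (C2) $\inf\gamma_k>0$ and $\sup\gamma_k(\|A\|^2+\|B\|^2)<2$;
- (C3) $\mu<\inf\alpha_k\le\sup\alpha_k<1$ and $\nu<\inf\beta_k\le\sup\beta_k<1$.

**Theorem 1.1** ([15, Theorem 3.2]). *Let $U$ be $\mu$-demicontractive and $T$ be $\nu$-demicontractive. Suppose that both are demiclosed, $\Omega\neq\emptyset$, and (C1)–(C3) hold. Then every orbit converges strongly to the element of $\Omega$ of least norm.*

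Demiclosedness is a standing hypothesis in related and later work, for instance [1, 2, 5]. Wang and Kim showed that it is not automatic [15, Example 2.11]. However, their example is quasi-nonexpansive and fixes the origin, so its damped iteration converges as long as it is not coupled with a second mapping. This raises a question: *for which individual mappings $U$ does (1.3) converge, whatever $U$ is coupled with?*

One might expect a condition weaker than demiclosedness, since a sequence violating demiclosedness may consist of widely separated points that an orbit has no reason to visit. The two predecessors of (1.3) do tolerate some non-demiclosed mappings (Theorem 4.2). We show that (1.3) tolerates no non-demiclosed demicontractive mapping, for any admissible parameter sequences (Theorem 3.3). Together with a simpler argument for demicontractivity, this shows that the hypotheses on $U$ in Theorem 1.1 are necessary for its conclusion to hold for all couplings and parameters (Theorem 3.5).

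We know of no earlier converse of this kind for demiclosedness. The closest results are the converse passivity theorems of control theory [6, 8, 14], which say in various forms that a system stable against every passive environment is itself passive. From [14] we borrow the idea of an environment that extracts and stores energy, and Theorem 3.4 is a discrete counterpart of that argument. Theorem 3.3 needs a further mechanism, because there $U$ obeys the energy inequality and every orbit is bounded. The device of prescribing an orbit first and extending the mapping afterwards is familiar from Genel and Lindenstrauss [7].

## 2. Preliminaries

Weak convergence is written $\rightharpoonup$, the metric projection onto $K$ is $P_K$, and $e_0,e_1,\dots$ is the standard basis of $\ell_2$.

**Definition 2.1.** Let $U:H\to H$ have a fixed point, and let $\mu<1$.

(i) $U$ is *$\mu$-demicontractive* if
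$$2\langle x-Ux,x-p\rangle\ge(1-\mu)\|x-Ux\|^2\qquad(x\in H,\ p\in F(U)). \tag{2.1}$$
The cases $\mu=0$ and $\mu=-1$ define *quasi-nonexpansive* and *firmly quasi-nonexpansive* mappings.

(ii) A point $z$ is an *asymptotic fixed point* [12] if there are $z_n\rightharpoonup z$ with $z_n-Uz_n\to0$. The set of these points is $\widehat F(U)$. Thus $U$ is demiclosed exactly when $\widehat F(U)=F(U)$.

By (2.1), a demicontractive mapping is bounded on bounded sets. Its fixed point set is closed and convex [9, Proposition 2.1].

**Definition 2.2.** A *partner* of $U$ is a triple $(A,B,T)$ as in (1.1) such that $\Omega\ne\emptyset$ and $T$ is demiclosed and $\nu$-demicontractive for some $\nu\in[0,1)$. It is *regular* if, in addition, $T$ is Lipschitz and firmly quasi-nonexpansive, $F(T)$ is bounded, and $\Omega$ is a singleton. For regular partners we take $\nu=0$.

**Example 2.3.** On $\ell_2$ put $z_n=e_0+e_n$ for $n\ge1$, and
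$$\varphi(x)=\min\Big\{1,\ \inf_{n\ge1}\big(\|x-z_n\|+\tfrac1n\big)\Big\},\qquad Ux=(1-\varphi(x))x.$$
The $z_n$ are uniformly separated, so $0<\varphi\le1$. Hence $F(U)=\{0\}$ and $U$ is firmly quasi-nonexpansive. It is Lipschitz because $1-\varphi$ is Lipschitz with bounded support. It is not demiclosed, because $z_n\rightharpoonup e_0$ and $\varphi(z_n)\le1/n$.

The next estimate is contained in [15, (3.10)]. It does not use demiclosedness.

**Lemma 2.4.** *Let $U,T$ be $\mu$- and $\nu$-demicontractive. Assume (C2), (C3), and either (C1) or $t_k\equiv0$. For $(p,q)\in\Omega$ put*
$$\Gamma_k=\|(x_k,y_k)-(p,q)\|^2,\qquad D_k=\|r_k\|^2+\|w_k-Uw_k\|^2+\|v_k-Tv_k\|^2.$$
*Then $\Gamma_{k+1}\le(1-t_k)\Gamma_k+t_k\|(p,q)\|^2-cD_k$ for some $c>0$. In particular, every orbit is bounded.*

*Proof.* The step involving $r_k$ lowers the squared distance to $(p,q)$ by at least $\gamma_k\big(2-\gamma_k(\|A\|^2+\|B\|^2)\big)\|r_k\|^2$. The factor $1-t_k$ is handled by convexity of $\|\cdot\|^2$. By (2.1), the relaxation step for $U$ lowers the squared distance by at least $(1-\alpha_k)(\alpha_k-\mu)\|w_k-Uw_k\|^2$, and likewise for $T$. □

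To construct partners we use the *surplus*
$$\Delta(v,d;q)=\langle d,v-q\rangle-3\|d\|^2.$$
It is affine in $q$ and additive over the factors of a product space.

**Lemma 2.5.** *Let $K$ be a nonempty closed convex subset of a Hilbert space $Y$, and let $v_k,d_k\in Y$ with $d_k\neq0$. Suppose that*

(a) *$\Delta(v_k,d_k;q)\ge0$ for all $k$ and all $q\in K$;*

(b) *for some $\eta\in(0,1]$, $\|v_j-v_k\|\ge\eta\|d_k\|$ whenever $j\ne k$;*

(c) *if $d_k\to0$ and $v_k\rightharpoonup v$ along a subsequence, then $v\in K$.*

*Then there is a Lipschitz, firmly quasi-nonexpansive, demiclosed $T:Y\to Y$ with $F(T)=K$ and $v_k-Tv_k=d_k$ for all $k$.*

*Proof.* Put $\zeta(y)=\min\{1,\inf_k\|y-v_k\|\}$ and
$$G_1y=\sum_k\Big(1-\frac{2\|y-v_k\|}{\eta\|d_k\|}\Big)_+d_k,\qquad G_2y=\frac{\zeta(y)\,(y-P_Ky)}{2\max\{1,\|y-P_Ky\|\}}.$$
Let $G=G_1+G_2$ and $T=I-G$. By (b), at most one term of the sum is nonzero at any point. Each term is $2/\eta$-Lipschitz, so $G_1$ is Lipschitz. So is $G_2$, being a product of bounded Lipschitz functions. Also $Gv_k=d_k$.

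Let $q\in K$. Where the $k$-th term is nonzero we have $\|y-v_k\|\le\|d_k\|/2$, so (a) gives $\langle d_k,y-q\rangle\ge2\|d_k\|^2$. Moreover $\langle y-P_Ky,y-q\rangle\ge\|y-P_Ky\|^2$. Hence
$$\langle Gy,y-q\rangle\ge2\|G_1y\|^2+2\|G_2y\|^2\ge\|Gy\|^2. \tag{2.2}$$
Taking $y=q$ shows that $K\subset F(T)$.

Suppose that $y_i\rightharpoonup y\notin K$ and $Gy_i\to0$. Then $G_2y_i\to0$ by (2.2), while $\liminf\operatorname{dist}(y_i,K)>0$. Thus $\zeta(y_i)\to0$, and $y_i-v_{k_i}\to0$ for suitable indices $k_i$. Since $G$ is Lipschitz, $d_{k_i}\to0$, which forces $k_i\to\infty$. Now (c) gives $y\in K$, a contradiction. Therefore $\widehat F(T)=F(T)=K$, and $T$ is firmly quasi-nonexpansive by (2.2). □

## 3. Main results

In the constructions of this section, (C1) holds, $\inf\gamma_k>0$, and $\alpha_k,\beta_k\in(0,1)$ are bounded away from $1$. Let $m>0$ be a common lower bound for $1-t_k$, $1-\alpha_k$ and $1-\beta_k$. All our partners have the form
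$$H_3=H_1,\quad H_2=H_1\times E,\quad Ax=ax,\quad B(y,f)=ab\,y,\quad a^2(1+b^2)\sup\gamma_k<2, \tag{3.1}$$
where $a,b>0$ and $E$ is a separable Hilbert space. Thus (C2) holds.

A *trial orbit* is a sequence $\{(x_k,y_k)\}$ satisfying (1.3) except possibly the formula for $y_{k+1}$. Its *displacements* are
$$d_k=\frac{v_k-y_{k+1}}{1-\beta_k}.$$
It is an orbit for $T$ exactly when $v_k-Tv_k=d_k$ for all $k$.

We may append to $y_k$ any *extra coordinate* $f_k$ that $B$ ignores. This appends $\hat f_k:=(1-t_k)f_k$ to $v_k$ and $(\hat f_k-f_{k+1})/(1-\beta_k)$ to $d_k$. An extra coordinate is therefore determined by its initial value and its displacements.

Every sequence $\{w_k\}\subset H_1$ with $w_0=0$ comes from a trial orbit with $E=\{0\}$. Indeed, put $\lambda_k=a^2\gamma_k$ and $x_0=0$, define $x_{k+1}$ from $w_k$ by (1.3), and set
$$\delta_k=x_k-\frac{w_k}{1-t_k},\qquad y_k=\frac1b\Big(x_k-\frac{\delta_k}{\lambda_k}\Big). \tag{3.2}$$
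Then $\gamma_kA^*r_k=\delta_k$, as required, and $v_k=(1-t_k)(y_k+b\delta_k)$.

For $k\ge1$ write $\kappa_k=1-\alpha_{k-1}$ and $\phi_k=(\lambda_k^{-1}-1)\kappa_k$. Both sequences are bounded. If $w_{k-1}=w_k=w_{k+1}=w$ and $g=w-Uw$, then $x_j=w-\kappa_jg$ and $\delta_j=-\kappa_jg+O(t_j)$ for $j=k,k+1$. Consequently
$$
\begin{aligned}
bv_k&=w+(\phi_k-b^2\kappa_k)g+O(t_k),\\
b(1-\beta_k)d_k&=(\phi_k-\phi_{k+1}-b^2\kappa_k)g+O(t_k+t_{k+1}),
\end{aligned}\tag{3.3}
$$
uniformly for $w$ and $g$ in bounded sets.

The first lemma turns a trial orbit into an orbit. The second moves its starting point to the origin.

**Lemma 3.1.** *Consider a trial orbit, a nonempty bounded closed convex set $K\subset H_2$, and numbers $\sigma_k\in(0,1]$ with $\sigma_{k+1}\le2\sigma_k$. Suppose that*

(i) *$\|d_k\|=O(\sigma_k)$;*

(ii) *for some $c>0$ and all large $k$, $\inf_{q\in K}\Delta(v_k,d_k;q)\ge c\sigma_k$;*

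(iii) *if $\sigma_k\to0$ and $v_k\rightharpoonup v$ along a subsequence, then $v\in K$.*

*After extra coordinates are appended, the trial orbit becomes an orbit for a Lipschitz, firmly quasi-nonexpansive, demiclosed mapping $T$ with $F(T)=K\times\{0\}$.*

*Proof.* First append $\rho\sigma_ke_k\in\ell_2$, where $\rho>0$. Its displacement has norm between $m\rho\sigma_k$ and $3\rho\sigma_k/m$, and has positive inner product with $e_k$. Its surplus relative to $0$ is thus at least $-27\rho^2\sigma_k/m^2$. Choose $\rho$ with $27\rho^2\le cm^2$.

Next append a scalar $s_k$ with $s_0>0$ and displacement $\sigma_k\hat s_k/6$. Then $s_k$ decreases to $0$ by (C1). Its surplus is at least $\sigma_k\hat s_k^2/12$, which is a positive multiple of $s_0^2$. Since $K$ is bounded, a large $s_0$ makes the total surplus nonnegative also at the finitely many indices not covered by (ii). This gives Lemma 2.5(a) for $K\times\{0\}$.

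The enlarged $d_k$ has norm comparable to $\sigma_k$, and the enlarged points satisfy $\|v_j-v_k\|\ge m\rho\sigma_k$ for $j\ne k$. This gives (b). Both new coordinates tend to $0$ when $\sigma_k\to0$, so (c) follows from (iii). □

**Lemma 3.2.** *Consider a regular partner of the form (3.1) and an orbit with $w_0=0$. There is a regular partner with one more extra scalar coordinate, such that its solution and its orbit from the origin (for $k\ge1$) agree with the given ones in all the old coordinates.*

*If $U$ is bounded on bounded sets and $a^2\gamma_1=1$, then for any given $R>0$ we can also arrange that all orbits starting in the ball of radius $R$ about the origin coincide for $k\ge2$.*

*Proof.* For large $S$, define $G(y,s)=(y-Ty,(s-S)/2)$ on $H_2\times\mathbb R$. For $v=(y,s)$ and $q\in F(T)\times\{S\}$,
$$\langle Gv,v-q\rangle-\|Gv\|^2\ge(S-s)^2/4. \tag{3.4}$$
Thus $I-G$ gives a regular partner with fixed point set $F(T)\times\{S\}$.

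Take $s_1$ with $0\le s_1-(1-\beta_0)S/2\le1$, and let $s_k$ have displacement $(\hat s_k-S)/2$ for $k\ge1$. Then $\hat s_k\ge m^2S/2$ and $\hat s_k\to S$. For $k\ge2$, the difference $\hat s_k-\hat s_1$ is a nonconstant affine function of $s_1$. Avoiding countably many values of $s_1$, we obtain $\inf_{k\ge2}|\hat s_k-\hat s_1|>0$.

Fix $C\ge\|v_1\|$ independent of $S$, and put $\hat s_0=0$. For $j=0,1$, take a Lipschitz cutoff $\theta_j$ with values in $[0,1]$ that equals $1$ on $\{\|y\|\le C,\ s=\hat s_j\}$, and let $\theta_0$ also equal $1$ on the ball of radius $C$. We support $\theta_0$ in the ball of radius $C+1$. We support $\theta_1$ in $\{\|y\|\le C+1,\ |s-\hat s_1|\le\delta\}$, where $0<\delta\le1$ is so small that no $\hat s_k$ with $k\ge2$ lies in this range. Replace $G$ by
$$\widetilde Gv=Gv+\sum_{j=0}^1\theta_j(v)\Big(\frac{v-(y_{j+1},s_{j+1})}{1-\beta_j}-Gv\Big).$$

The correction is Lipschitz, and its norm is bounded independently of $S$ by the choice of $s_1$ and $s_2$. It therefore changes the left side of (3.4) by $O(S)$. On its support, $s\le S/2+2$. For large $S$ we thus have $\langle\widetilde Gv,v-q\rangle\ge\|\widetilde Gv\|^2\ge1$ there, so $I-\widetilde G$ still gives a regular partner with the same fixed points. Also, for large $S$ the two supports are disjoint and miss $(v_k,\hat s_k)$ for $k\ge2$. Hence the orbit from the origin is $(x_k,(y_k,s_k))$ for $k\ge1$.

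For the last assertion, start anywhere in the ball of radius $R$. If $C$ is large in terms of $R$, the first step gives $(x_1',(y_1,s_1))$, with $x_1'$ bounded independently of $C$ and $S$. Since $\gamma_1A^*A=I$, the point $w_1$ does not depend on $x_1'$. For large $C$, the next argument of $I-\widetilde G$ lies where $\theta_1=1$. So the second step gives $(x_2,(y_2,s_2))$. □

**Theorem 3.3.** *Let $U$ be $\mu$-demicontractive and let $z\in\widehat F(U)\setminus F(U)$. Fix any parameters satisfying (C1), (C3) with $\nu=0$, and $\inf\gamma_k>0$, and any $a,b$ as in (3.1). Then $U$ has a regular partner of the form (3.1) for which the orbit from the origin has the following properties:*

(i) *none of its weak cluster points lies in $\Omega$;*

(ii) *$x_k\rightharpoonup z$ along a set of indices of density one.*

*If $a^2\gamma_1=1$, the partner can be chosen so that (i) and (ii) hold for all starting points of norm at most a prescribed $R$. For constant $\gamma_k\equiv\gamma$, this applies with $a=\gamma^{-1/2}$ and $b<1$.*

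The orbit will alternate between two phases. In a short phase, $w_k$ is held at a point between $z$ and $F(U)$. There $U$ pushes away from $z$, and the partner uses this push to charge a reserve $f_k$ and to raise a scalar $h_k$. In a long phase, the reserve pays for moving $w_k$ to the next approximate fixed point and holding it there. Meanwhile the damping lowers $h_k$ again, undoing the progress made towards the solution.

*Proof.* Let $p=P_{F(U)}z$, and take $z_n\rightharpoonup z$ with $z_n-Uz_n\to0$.

**Step 1. The charging point.** For $\theta\in(0,1)$ put $w=z+\theta(p-z)$ and $g=w-Uw$. Since $w$ is nearer to $z$ than $p$ is, $g\ne0$. By (2.1),
$$\Theta:=\langle g,z-w\rangle=\frac{\theta}{1-\theta}\langle g,w-p\rangle\ge\frac{\theta(1-\mu)}{2(1-\theta)}\|g\|^2.$$
Put $\psi_k=\Theta\phi_k/b^2$. At indices with $w_{k-1}=w_k=w_{k+1}=w$, formula (3.3) gives
$$\Delta(v_k,d_k;z/b)\ge m\Theta-C_0\|g\|^2-\frac{\psi_k-\psi_{k+1}}{1-\beta_k}-o(1),$$
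where $C_0$ depends only on $a$, $b$ and the parameters. Fix $\theta$ so near $1$ that $5c:=m\Theta-C_0\|g\|^2>0$. At all large indices of this kind,
$$\Delta(v_k,d_k;z/b)\ge4c-\frac{\psi_k-\psi_{k+1}}{1-\beta_k}. \tag{3.5}$$
Let $\Psi=\sup|\psi_k|$.

**Step 2. The schedule.** Let $N\ge6/c$ be an integer, to be fixed in Step 3. Choose $k_0\ge2$ with $t_k\le1/(N+2)$ for $k\ge k_0$. Divide the integers $k\ge k_0$ into consecutive blocks $I_n=[k_n,k_{n+1})$ with
$$1\le\sum_{k\in I_n}t_k\le2.$$
Then $|I_n|\ge N+2$ and $|I_n|\to\infty$. Let $J$ consist of the first $N$ indices of every block, and let $\chi_k$ be its indicator. Passing to a subsequence, assume that $\|z_n-Uz_n\|\le\min_{k\in I_n}t_k$. Prescribe
$$w_k=\begin{cases}0,&k<k_0-1,\\ w,&\operatorname{dist}(k,J)\le1,\\ z_n,&k\in I_n,\ \operatorname{dist}(k,J)\ge2,\end{cases}$$
and form the trial orbit (3.2). Then (3.5) holds for all large $k\in J$.

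Put $\sigma_k=\sup_j2^{-|k-j|}\max\{t_j,\chi_j\}$. Then $\max\{t_k,\chi_k\}\le\sigma_k\le1$ and $\sigma_{k+1}\le2\sigma_k$. Moreover
$$\sum_{k\in I_n\setminus J}\sigma_k\le8, \tag{3.6}$$
because the indices $j$ in the interval $I_n\setminus J$ contribute at most $3\sum t_j\le6$, and those outside it contribute at most $2$.

Let $k\ge k_0$. If $\operatorname{dist}(k,J)\ge3$, then $w_{k-1}=w_k=w_{k+1}=z_n$, and (3.3) gives $d_k=O(t_k+t_{k+1})=O(\sigma_k)$. Otherwise $\sigma_k\ge1/4$. All $v_k$ and $d_k$ lie in a bounded set that does not depend on $N$. Hence there is $M$, *independent of $N$*, such that
$$\|d_k\|\le M\sigma_k,\qquad\Delta(v_k,d_k;q)\ge-M\sigma_k\qquad(k\ge k_0,\ q\in\{z/b,p/b\}). \tag{3.7}$$

**Step 3. The reserve.** For $k\ge k_0$ define
$$\pi_k=\frac{\psi_k-\psi_{k+1}}{1-\beta_k}\quad(k\in J),\qquad\pi_k=(M+2c)\sigma_k\quad(k\notin J).$$
Then $|\pi_k|\le P\sigma_k$ with $P=\max\{2\Psi/m,M+2c\}$. Put
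$$\varepsilon=\sqrt{c/3},\qquad E_*=3P^2/c,\qquad Q=4\Psi+16P,\qquad E^\circ=e^8(4E_*+Q).$$
None of these numbers depends on $N$, so we can now fix $N\ge6/c$ with
$$e^{-8}Nm^2\varepsilon^2\ge E^\circ+Q. \tag{3.8}$$

Define an extra coordinate in $\ell_2$ by $f_k=\sqrt{E^\circ}\,e_0$ for $k\le k_0$, and by the displacements
$$d_k^f=\frac{\pi_k}{\|\hat f_k\|^2}\,\hat f_k-\varepsilon\chi_ke_{k+1}\qquad(k\ge k_0).$$
Note that $f_k\in\operatorname{span}\{e_0,\dots,e_k\}$, so the two terms are orthogonal. We claim that $\|\hat f_k\|^2\ge E_*$ for all $k\ge k_0$, so that this definition makes sense.

Write $E_k=\|f_k\|^2$. As long as the claim holds,
$$E_{k+1}=(1-t_k)^2E_k-2(1-\beta_k)\pi_k+\omega_k,\qquad m^2\varepsilon^2\chi_k\le\omega_k\le c\sigma_k,$$
where $\omega_k=(1-\beta_k)^2\|d_k^f\|^2$. For $k_n\le j\le k\le k_{n+1}$ put $\Pi(j,k)=\prod_{j\le i<k}(1-t_i)^2$. These weights increase with $j$. They lie in $[e^{-8},1]$, since $1-t\ge e^{-2t}$ for $0\le t\le1/2$.

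Solve the recursion from $k_n$. For $j\in J$ we have $2(1-\beta_j)\pi_j=2(\psi_j-\psi_{j+1})$, and by Abel summation these terms contribute at most $4\Psi$ in absolute value. By (3.6), the other terms containing $\pi_j$ contribute at most $16P$. Thus
$$\Big|E_k-\Pi(k_n,k)E_{k_n}-\sum_{j=k_n}^{k-1}\Pi(j+1,k)\,\omega_j\Big|\le Q. \tag{3.9}$$
If $E_{k_n}\ge E^\circ$, then (3.9) gives, successively for $k\in I_n$, that $E_k\ge4E_*$ and hence $\|\hat f_k\|^2\ge E_*$. By (3.8), it also gives $E_{k_{n+1}}\ge E^\circ$. The claim follows by induction on $n$.

Estimate (3.9) further yields $E_{k_{n+1}}\le e^{-2}E_{k_n}+c(N+8)+Q$. So $\{E_{k_n}\}$ is bounded, and by (3.9) so is $\{E_k\}$. Since $f_{k+1}$ is a multiple of $f_k$ plus $(1-\beta_k)\varepsilon\chi_ke_{k+1}$, for $k\ge\max\{j,k_0\}$ we have
$$\frac{\langle f_{k+1},e_j\rangle^2}{E_{k+1}}=\frac{\langle f_k,e_j\rangle^2}{E_k}\Big(1-\frac{(1-\beta_k)^2\varepsilon^2\chi_k}{E_{k+1}}\Big).$$
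As $J$ is infinite, every coordinate of $f_k$ tends to $0$. In summary, for $k\ge k_0$,
$$f_k\rightharpoonup0,\qquad\|d_k^f\|=O(\sigma_k),\qquad\Delta(\hat f_k,d_k^f;0)\ge\pi_k-c\sigma_k-c\chi_k. \tag{3.10}$$

**Step 4. The scalar $h_k$.** Let $h_0=0$, with displacements $d_k^h=-\chi_k/N$. That is,
$$h_{k+1}=(1-t_k)h_k+(1-\beta_k)\chi_k/N.$$
Then $h_{k_{n+1}}\le e^{-1}h_{k_n}+1$. Hence $h_{k_n}\le2$ for all $n$, and $0\le h_k\le3$ for all $k$. For real $l$,
$$\Delta(\hat h_k,d_k^h;l)\ge\chi_k(l-6)/N\ge\chi_k(l/N-c). \tag{3.11}$$

**Step 5. The partner.** Put $L=N(M+P+4c)$, so that $L>3$. Let $K\subset H_1\times\mathbb R\times\ell_2$ be the triangle with vertices
$$(z/b,0,0),\qquad(z/b,3,0),\qquad(p/b,L,0).$$
We apply Lemma 3.1 to the trial orbit $(x_k,(y_k,h_k,f_k))$. Condition (i) follows from (3.7), (3.10) and $\chi_k\le\sigma_k$. Since the surplus is affine in $q$, it suffices to check (ii) at the vertices. For large $k$, estimates (3.5), (3.7), (3.10) and (3.11) give the following lower bounds for the total surplus.

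- For $k\notin J$ and any vertex: $-M\sigma_k+\pi_k-c\sigma_k=c\sigma_k$.
- For $k\in J$ and the first two vertices: $(4c-\pi_k)+(\pi_k-2c)-c=c$.
- For $k\in J$ and the third vertex: $-M-(P+2c)+(L/N-c)=c$.

For (iii), let $\sigma_k\to0$ along a subsequence. Eventually $\operatorname{dist}(k,J)\ge3$, so (3.3) gives $bv_k=z_n+o(1)$ with $k\in I_n$ and $n\to\infty$. Any weak limit of $(v_k,\hat h_k,\hat f_k)$ therefore has the form $(z/b,h,0)$ with $0\le h\le3$, and so lies in $K$.

Lemma 3.1 now provides $T$ with $F(T)=K\times\{0\}$. In a solution of (1.1), $x$ lies in $F(U)$ and on the segment $[z,p]$. Hence $x=p$, and the solution is the one given by the third vertex. So the partner is regular.

The solution has $h$-coordinate $L>3\ge h_k$, which proves assertion (i). The set $\{k\ge k_0:\operatorname{dist}(k,J)\ge3\}$ omits at most $N+4$ indices from each block, so it has density one. On this set $x_k=z_n+o(1)$, which proves assertion (ii). Lemma 3.2 gives the statements about starting points. □

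**Theorem 3.4.** *Let $U:H_1\to H_1$ have a fixed point. Let $\alpha_k\equiv\alpha\in(0,1)$ and $\gamma_k\equiv\gamma>0$, let (C1) hold, and let $0<\inf\beta_k\le\sup\beta_k<1$. If $U$ is not $\alpha$-demicontractive, then it has a regular partner satisfying (C2) for which the orbit from the origin tends to infinity in norm.*

*Proof.* Put $\kappa=1-\alpha$. There are $p\in F(U)$ and $w\in H_1$ such that $g=w-Uw$ satisfies $2\langle g,w-p\rangle<\kappa\|g\|^2$. Choose $\lambda\in(0,2)$ with
$$\eta:=\kappa^2(1-\lambda^{-1})\|g\|^2-\kappa\langle g,w-p\rangle>0.$$
Take $a=\sqrt{\lambda/\gamma}$, and take $b>0$ so small that $\lambda(1+b^2)<2$ and $3b^2\kappa^2\|g\|^2\le m\eta/2$. Prescribe $w_0=0$ and $w_k=w$ for $k\ge1$. Now $\phi_k$ is constant, and (3.3) gives
$$(1-\beta_k)\Delta(v_k,d_k;p/b)\ge\eta-3b^2\kappa^2\|g\|^2/m-o(1)\ge\eta/2-o(1).$$

Append $f_k\in\ell_2$ with $f_0=0$ and displacements $-\varepsilon e_k$, where $3\varepsilon^2=\eta/4$. Since $f_k\perp e_k$, its surplus relative to $0$ is $-\eta/4$, and
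$$\|f_{k+1}\|^2\ge(1-t_k)^2\|f_k\|^2+m^2\varepsilon^2.$$
As $t_k\to0$, this forces $\|f_k\|\to\infty$. Apply Lemma 3.1 with $\sigma_k\equiv1$ and $K=\{(p/b,0)\}$. The resulting partner is regular, and Lemma 3.2 completes the proof. □

**Theorem 3.5.** *Let $U:H_1\to H_1$ be any mapping with a fixed point, and let $\mu\in[0,1)$. Fix $\beta\in(0,1)$, $\gamma>0$ and one sequence $\{t_k\}$ satisfying (C1). The following are equivalent.*

(i) *$U$ is $\mu$-demicontractive and demiclosed.*

(ii) *For every partner and all parameters satisfying (C1)–(C3), every orbit converges strongly to the element of $\Omega$ of least norm.*

(iii) *For the fixed $\beta$, $\gamma$, $\{t_k\}$, every constant $\alpha\in(\mu,1)$, and every regular partner satisfying (C2), the orbit from the origin has a weak cluster point in $\Omega$.*

*Proof.* Theorem 1.1 gives (i)⇒(ii), and (ii)⇒(iii) is immediate. Assume (iii). By Theorem 3.4, $U$ is $\alpha$-demicontractive for every $\alpha\in(\mu,1)$. Letting $\alpha\downarrow\mu$ in (2.1), it is $\mu$-demicontractive. By Theorem 3.3, it is demiclosed. □

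**Remark 3.6.** Theorem 3.5 completes Theorem 1.1 in two respects.

(i) Not a single mapping $U$ can be added to Theorem 1.1, even if strong convergence is weakened to the existence of a weak cluster point in $\Omega$.

(ii) Nothing is gained by also requiring $T$ to be Lipschitz and firmly quasi-nonexpansive and the solution to be unique.

Our partners are infinite-dimensional and depend on $U$ and the parameters. We do not know whether they can always be taken nonexpansive.

## 4. Applications

We draw three consequences of Theorem 3.3.

**(a) Asymptotic fixed points**

Without demiclosedness, the algorithm singles out $\widehat F(U)$ in place of $F(U)$.

**Theorem 4.1.** *Let $U$ be $\mu$-demicontractive. Fix parameters satisfying (C1), (C3) with $\nu=0$, and $0<\inf\gamma_k\le\sup\gamma_k<\infty$. Then $z\in\widehat F(U)$ if and only if, for some partner satisfying (C2) and (C3), some orbit has $x_k\rightharpoonup z$ along a set of density one.*

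*Proof.* Summing the inequality of Lemma 2.4 gives $\frac1n\sum_{k<n}D_k\to0$ for every orbit. Hence $D_k\to0$ along a set of density one. Along that set, $w_k-x_k\to0$ and $w_k-Uw_k\to0$. The intersection of two sets of density one has density one, so the stated condition implies $z\in\widehat F(U)$.

Conversely, Theorem 3.3 covers $z\in\widehat F(U)\setminus F(U)$. For $z\in F(U)$, take $T\equiv z$ on $H_1$ and $A=B=aI$ with $a>0$ small. Then $\|x_k-z\|=O(\sqrt{D_k}+t_k)$, which tends to $0$ along a set of density one. □

**(b) Damping can destroy convergence**

The factor $1-t_k$ was introduced to improve weak convergence to strong convergence. Outside the demiclosed class it can have the opposite effect.

**Theorem 4.2.** *Let $U$ be the Lipschitz, firmly quasi-nonexpansive mapping of Example 2.3, and take $\mu=0$.*

(i) *Let $t_k\equiv0$. For every partner and all parameters satisfying (C2) and (C3), every orbit converges weakly to a point of $\Omega$.*

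(ii) *Suppose that $T$ is $\nu$-demicontractive, that some $x\in F(U)$ has $Ax\in F(T)$, and that $\gamma>0$, $\gamma\|A\|^2\le1-\nu$, $\alpha_k\in[0,1]$ and (C1) hold. Then (1.2) converges strongly to that $x$.*

(iii) *For any parameters as in Theorem 4.1, there is a regular partner satisfying (C2) for which (1.3), started at the origin, has no weak cluster point in $\Omega$.*

*Proof.* (i) By Lemma 2.4, the orbit is Fejér monotone with respect to $\Omega$, and $D_k\to0$. Hence
$$w_{k+1}-w_k=-(1-\alpha_k)(w_k-Uw_k)-\gamma_{k+1}A^*r_{k+1}\to0.$$
Let $Z=\{0,z_1,z_2,\dots\}$. For $d=\operatorname{dist}(x,Z)$ we have $\|x-Ux\|\ge d\min\{1,d\}$, so $\operatorname{dist}(w_k,Z)\to0$. Distinct points of $Z$ are $\sqrt2$ apart, so $w_k$ converges to one of them. By continuity the limit is a fixed point, and so $x_k\to0$.

Since $r_k\to0$, $v_k-y_k\to0$ and $T$ is demiclosed, every weak cluster point of the orbit lies in $\Omega$. A Fejér monotone sequence with this property converges weakly.

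(ii) Here $x=0$ and $T0=0$. By (2.1),
$$\|u_k\|^2\le\|w_k\|^2-\gamma(1-\nu-\gamma\|A\|^2)\|Aw_k-TAw_k\|^2\le\|w_k\|^2.$$
Hence $\|x_{k+1}\|\le(1-t_k)\|x_k\|$, and $x_k\to0$.

(iii) Apply Theorem 3.3 with $z=e_0$. □

**(c) Self-adaptive step sizes**

To avoid computing operator norms, one often uses step sizes of the kind studied by Zhao [16]:
$$\gamma_k=\frac{\rho_k\|r_k\|^2}{\|A^*r_k\|^2+\|B^*r_k\|^2},\qquad0<\inf\rho_k\le\sup\rho_k<2. \tag{4.1}$$
When $r_k=0$, the value of $\gamma_k$ is immaterial.

**Theorem 4.3.** *Let $U$ be $\mu$-demicontractive and not demiclosed. Fix $\{\rho_k\}$ as in (4.1), and parameters satisfying (C1) and (C3) with $\nu=0$. Then $U$ has a regular partner for which (1.3) with the rule (4.1), started at the origin, has no weak cluster point in $\Omega$.*

*Proof.* For operators of the form (3.1) with $a=b=1$, the rule (4.1) gives $\gamma_k=\rho_k/2$. Apply Theorem 3.3 to this sequence. □

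## References

[1] V. Berinde, K. Saleh, *New averaged type algorithms for solving split common fixed-point problem for demicontractive mappings*, arXiv:2406.15366.

[2] A. Cegielski, *Strict pseudocontractions and demicontractions, their properties and applications*, arXiv:2307.07337.

[3] Y. Censor, T. Elfving, *A multiprojection algorithm using Bregman projections in a product space*, Numer. Algorithms, **8** (1994), 221–239.

[4] Y. Censor, A. Segal, *The split common fixed point problem for directed operators*, J. Convex Anal., **16** (2009), 587–600.

[5] S.-S. Chang, L. Wang, L.-J. Qin, *Split equality fixed point problem for quasi-pseudo-contractive mappings with applications*, Fixed Point Theory Appl., **2015** (2015), Article 208.

[6] J. E. Colgate, N. Hogan, *Robust control of dynamically interacting systems*, Internat. J. Control, **48** (1988), 65–88.

[7] A. Genel, J. Lindenstrauss, *An example concerning fixed points*, Israel J. Math., **22** (1975), 81–86.

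[8] S. Z. Khong, A. van der Schaft, *The converse of the passivity and small-gain theorems for input-output maps*, Automatica (2018), arXiv:1707.00148.

[9] G. Marino, H.-K. Xu, *Weak and strong convergence theorems for strict pseudo-contractions in Hilbert spaces*, J. Math. Anal. Appl., **329** (2007), 336–346.

[10] A. Moudafi, *Alternating CQ-algorithms for convex feasibility and split fixed-point problems*, J. Nonlinear Convex Anal., **15** (2014), 809–818.

[11] A. Moudafi, E. Al-Shemas, *Simultaneous iterative methods for split equality problem*, Trans. Math. Program. Appl., **1** (2013), 1–11.

[12] S. Reich, *A weak convergence theorem for the alternating method with Bregman distances*, in: Theory and Applications of Nonlinear Operators of Accretive and Monotone Type, Dekker, New York, (1996), 313–318.

[13] Y. Shehu, F. U. Ogbuisi, *An iterative algorithm for approximating a solution of split common fixed point problem for demi-contractive maps*, Dyn. Contin. Discrete Impuls. Syst. Ser. B Appl. Algorithms, **23** (2016), 205–216.

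[14] S. Stramigioli, *Energy-aware robotics*, in: Mathematical Control Theory I, Lect. Notes Control Inf. Sci., **461**, Springer, (2015), 37–50.

[15] Y. Wang, T. H. Kim, *Simultaneous iterative algorithm for the split equality fixed-point problem of demicontractive mappings*, J. Nonlinear Sci. Appl., **10** (2017), 154–165.

[16] J. Zhao, *Solving split equality fixed-point problem of quasi-nonexpansive mappings without prior knowledge of operators norms*, Optimization, **64** (2015), 2619–2630.

[17] J. Zhao, S.-N. He, *Simultaneous iterative algorithms for the split common fixed-point problem governed by quasi-nonexpansive mappings*, J. Nonlinear Convex Anal., as cited in [15].
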